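\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=0.9in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathrm{E}}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}

\title{Large clusters in the marginalizable conditional model for binary data:\\ a sharp growth exponent for asymptotic normality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}
ABSTRACT
\end{center}
Zhang and Chan (2014) fitted a frailty model with logistic margins by an optimally weighted estimating equation and a pairwise likelihood, and proved consistency and asymptotic normality for clusters of bounded size. We remove the bound. Suppose there are $m$ clusters of size at most $n$ and of comparable leverage. If $\log n=o(m^{1/4})$, an explicit algorithm finds a solution that is consistent, has the optimal linear expansion in every direction, and can be bootstrapped. No uniqueness of roots is assumed. Under exchangeable correlation the usual normal approximation holds for $n=O(m^{\pi/2})$, and the exponent $\pi/2$ cannot be increased. For a given correlation and range of success probabilities, we determine the critical exponent exactly as a complete elliptic integral.

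\section{Introduction}

Binary outcomes are often recorded in clusters, such as hospitals or districts, and the size of a cluster can far exceed the number of clusters. Population-averaged effects are usually estimated from such data by the generalized estimating equations (GEE) of Liang and Zeger (1986), and cluster-specific effects by mixed models. Building on Conaway (1990) and Coull et al.\ (2006), Zhang and Chan (2014) gave a model that serves both purposes. Its random effects are correlated exponential frailties, its margins are logistic, and its covariance matrix has a closed form. They used this matrix as the weight in GEE and estimated the frailty correlation by pairwise likelihood. Their main result, Theorem 3.1 of their paper, is that the estimator is consistent and asymptotically normal. It assumes identically distributed clusters of bounded size, and a unique root of the population equation.

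Several authors have let the cluster size $n$ grow with the number of clusters $m$. The closest work is Xie and Yang (2003), who developed GEE asymptotics with matrix normalization, under conditions on information matrices and cluster leverages. Their working correlation matrix is free of the regression parameter. Without mixing inside clusters, their explicit condition for normality requires the product of cluster size and leverage to vanish, and hence $n=o(m)$. For clusters of equal size, $n=o(m)$ is also the condition of Hansen and Lee (2019). Yomakou et al.\ (2026) allow arbitrary sizes by averaging individual scores within each cluster. This gives up the optimal weights, and their limit theory has the rate $m^{1/2}$ in all directions.

For likelihood inference in generalized linear mixed models, Jiang et al.\ (2022) obtained the separate rates $m^{1/2}$ and $(mn)^{1/2}$ when $n=o(m)$. Gao et al.\ (2026) removed that restriction for a canonical link and a single random intercept. These results do not cover the Zhang--Chan estimator. Its weight is the inverse of a matrix whose condition number can be of order $n$ and whose eigenvectors move with the regression parameter. That parameter may be known only to order $m^{-1/2}$, so ordinary perturbation bounds give nothing when $n$ is much larger than $m$.

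We show that the estimator nevertheless behaves well far beyond $n=o(m)$. For clusters of comparable leverage, its optimal linear expansion holds whenever $\log n=o(m^{1/4})$, and so does a bootstrap approximation. Normality is more delicate. Under exchangeable correlation it holds for $n=O(m^{\gamma})$ when $\gamma$ is below an explicit exponent $\gamma^*$, and it can fail when $\gamma>\gamma^*$. This exponent always exceeds $\pi/2$ and can be arbitrarily close to $\pi/2$.

Section 2 recalls the model. Section 3 describes the estimator and its computation, and the theorems are stated in Subsection 3.4. Section 4 verifies their conditions for two-level and three-level data and for random covariates. Section 5 has concluding remarks. The conditions and the proofs are in the appendix.

\section{The marginalizable conditional model}

\subsection{Outcomes and frailties}

Cluster $i=1,\ldots,m$ has outcomes $Y_i\in\{0,1\}^{n_i}$ and a nonrandom design matrix $X_i$ with rows $x_{ij}^T$, where $x_{ij}\in\mathbb R^d$. The sizes and designs may change with $m$. We put
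\[
n=\max_i n_i,\qquad L=\log(en).
\]
Let $W_i=(W_i^{(1)}+\ii W_i^{(2)})/\sqrt2$, where $W_i^{(1)}$ and $W_i^{(2)}$ are independent $N\{0,C_i(\rho)\}$ vectors and $C_i(\rho)$ is a correlation matrix. The frailties $|W_{ij}|^2$ are standard exponential. Their correlation matrix is $R_i(\rho)=C_i(\rho)\circ C_i(\rho)$, where $\circ$ is the entrywise product. Given $W_i$, the outcomes are independent and
\begin{equation}\label{model}
\pr(Y_{ij}=1\mid W_i)=\exp\bigl(-|W_{ij}|^2e^{-x_{ij}^T\beta}\bigr).
\end{equation}
Write $\theta=(\beta,\rho)$, $p_{ij}=1/(1+e^{-x_{ij}^T\beta})$ and $q_{ij}=1-p_{ij}$. The marginal and pairwise probabilities found by Zhang and Chan can be written as
\begin{equation}\label{pair}
\pr(Y_{ij}=1)=p_{ij},\qquad
\pr(Y_{ij}=Y_{ik}=1)=\frac{p_{ij}p_{ik}}{1-R_{ijk}q_{ij}q_{ik}}\quad(j\ne k).
\end{equation}

\subsection{The covariance matrix}

Let $A_i=\diag(p_{ij}q_{ij})$ and $Q_i=\diag(q_{ij})$. Expanding \eqref{pair} in a geometric series shows that $V_i=\cov(Y_i)$ is
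\begin{equation}\label{series}
V_i=\diag\Bigl(\frac{p_{ij}q_{ij}}{1+q_{ij}}\Bigr)+A_i\Bigl(\sum_{r\ge0}Q_i^r\,R_i^{\circ(r+1)}\,Q_i^r\Bigr)A_i .
\end{equation}
Every term is positive semidefinite, by the Schur product theorem. Only the first $O(L)$ terms of the series can be large compared with the diagonal part. This is why the cluster size will enter our expansion through its logarithm.

\section{Estimation}

\subsection{The estimating equation for $\beta$}

Put $D_i=A_iX_i$ and $S_i=Y_i-p_i$. For a ridge parameter $\tau\ge0$ define
\[
U_\tau(\theta)=\sum_iD_i^T(V_i+\tau n_iI)^{-1}S_i,\qquad
H_{i\tau}(\theta)=D_i^T(V_i+\tau n_iI)^{-1}D_i,\qquad
H_\tau(\theta)=\sum_iH_{i\tau}(\theta).
\]
We write $U$ and $H$ for $U_0$ and $H_0$. Zhang and Chan's equation for $\beta$ is
\begin{equation}\label{EE1}
U(\theta)=0 .
\end{equation}
Positive values of $\tau$ will be used only to locate its root.

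\subsection{The composite likelihood for $\rho$}

Let $l_{ijk}(\theta)$ be the log-likelihood of the pair $(Y_{ij},Y_{ik})$, computed from \eqref{pair}. Given nonrandom weights $\omega_{ijk}\ge0$, put $\ell(\theta)=m^{-1}\sum_i\sum_{j<k}\omega_{ijk}l_{ijk}(\theta)$. The equation for $\rho$ is
\begin{equation}\label{EE2}
G(\theta):=\partial\ell(\theta)/\partial\rho=0 .
\end{equation}
Constant weights give Zhang and Chan's equation. Other weights keep a few very large clusters from dominating it. Let $\hat\rho(\beta)$ maximize $\ell(\beta,\cdot)$ over the parameter set $\mathcal R$.

\subsection{Computing the solution}

Let $\mathcal T=\{1,1/2,1/4,\ldots,2^{-\lceil\log_2n\rceil},0\}$.

\medskip
\noindent Step 1. Fit a logistic regression with weight $1/n_i$ on each observation of cluster $i$. Call the estimate $\tilde\beta$.

\noindent Step 2. Compute $\tilde\rho=\hat\rho(\tilde\beta)$.

\noindent Step 3. Start from $\tilde\beta$. For each positive $\tau\in\mathcal T$ in decreasing order, replace $\beta$ once by $\beta+H_\tau(\beta,\tilde\rho)^{-1}U_\tau(\beta,\tilde\rho)$.

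\noindent Step 4. Repeatedly replace $\beta$ by $\beta+H\{\beta,\hat\rho(\beta)\}^{-1}U\{\beta,\hat\rho(\beta)\}$. Call the limit $\hat\beta$, and put $\hat\rho=\hat\rho(\hat\beta)$.
\medskip

Step 4 is an alternation of the kind used by Carey et al.\ (1993), Kuk (2007), and Zhang and Chan. Step 3 raises the accuracy of the starting value gradually, at the cost of $O(\log n)$ scoring steps. Following a decreasing ridge is a known device in optimization; see Marteau-Ferey et al.\ (2019).

\subsection{Large sample properties}

From now on, a quantity written without its argument is evaluated at the true value $\theta_0$. The maximal leverage is
\[
h=\max_{\tau\in\mathcal T}\ \max_i\ \bigl\|H_\tau^{-1/2}H_{i\tau}H_\tau^{-1/2}\bigr\| .
\]
It is at least $1/m$, and we say that the clusters have comparable leverage if $h=O(1/m)$. Apart from conditions C.1--C.3 on the design and the correlation structure, we assume only condition C.4, which is $hL^4\to0$.

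Let $B_\beta=-\E(\partial G/\partial\beta^T)$ and $B_\rho=-\E(\partial G/\partial\rho^T)$, and define
\[
\xi_i=H^{-1/2}D_i^TV_i^{-1}S_i,\qquad Z=\sum_i\xi_i,\qquad Z'=m^{1/2}B_\rho^{-1}(G-B_\beta H^{-1}U).
\]
The vector $(Z,Z')$ has mean zero, and $\cov(Z)=I$. Its covariance matrix $\Omega_m$ is the sandwich matrix of Zhang and Chan, rescaled. Distances between laws are bounded Lipschitz distances.

\begin{theorem}\label{th1}
Assume C.1--C.4 of the appendix, and put $\delta=(hL^3)^{1/2}$. As $m\to\infty$:

\noindent (a) With probability tending to one, Steps 1--4 converge and $\hat\theta=(\hat\beta,\hat\rho)$ solves \eqref{EE1} and \eqref{EE2}. Moreover $\hat\theta-\theta_0=O_p(m^{-1/2})$.

\noindent (b) With $\hat H=H(\hat\theta)$,
\[
H^{1/2}(\hat\beta-\beta_0)=Z+O_p(\delta),\qquad
m^{1/2}(\hat\rho-\rho_0)=Z'+O_p(\delta),\qquad
H^{-1/2}\hat HH^{-1/2}=I+O_p(\delta).
\]

\noindent (c) The matrices $\Omega_m$ are bounded. The normal approximation
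\begin{equation}\label{AN}
\mathrm{dist}\Bigl[\mathrm{law}\bigl\{H^{1/2}(\hat\beta-\beta_0),\,m^{1/2}(\hat\rho-\rho_0)\bigr\},\ N(0,\Omega_m)\Bigr]\to0
\end{equation}
holds if and only if $\sum_i\E\{|\xi_i|^2\,1(|\xi_i|>\eta)\}\to0$ for every $\eta>0$. It holds in particular if $h\max_i\|C_i\|\to0$.
\end{theorem}

The last condition is automatic for autoregressive correlation. For exchangeable correlation it amounts to $nh\to0$, the familiar barrier. The next theorem finds the true threshold in that case. For $\rho_0\in(0,1)$ and $0<q_-<q_+<1$, define
\begin{equation}\label{gamma}
\sigma(q)=\frac{1+q\sqrt{\rho_0}}{2(1-q\sqrt{\rho_0})},\qquad a=\sigma(q_-),\qquad b=\sigma(q_+),\qquad
\gamma^*=2a\int_0^{\pi/2}\frac{d\varphi}{\sqrt{1-(a/b)^2\sin^2\varphi}} .
\end{equation}

\begin{theorem}\label{th2}
Let the correlation be exchangeable, so that $C_{ijk}(\rho)=\sqrt\rho$ for $j\ne k$.

\noindent (a) Assume C.1--C.4, and that all $q_{ij}$ lie in $[q_-,q_+]$. If $n=O(h^{-\gamma})$ for some $\gamma<\gamma^*$, then \eqref{AN} holds.

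\noindent (b) Let $\gamma>\gamma^*$. There is a sequence of designs with $d=3$, equal cluster sizes $n\le m^\gamma$, constant pair weights, $h=O(1/m)$ and all $q_{ij}$ in $[q_-,q_+]$, for which C.1--C.4 hold and \eqref{AN} fails. For these designs, every limit law of the Wald statistic $(\hat\beta-\beta_0)^T\hat H(\hat\beta-\beta_0)$ has mean less than $3$, and so is not $\chi^2_3$.
\end{theorem}

Since $a>1/2$, we always have $\gamma^*>\pi/2$. If $q_-\to0$ and $\rho_0,q_+\to1$, then $a\to1/2$ and $b\to\infty$, so $\gamma^*\to\pi/2$. This gives a statement that is free of the parameters.

\begin{corollary}\label{cor1}
Under exchangeable correlation, C.1--C.3 and $h=O(1/m)$, the approximation \eqref{AN} holds whenever $n=O(m^{\pi/2})$. The assertion is false with any larger exponent.
\end{corollary}

Inference remains possible above the threshold. Simulate outcomes from \eqref{model} at $\hat\theta$. Let $U^*$ be the value of $U(\hat\theta)$ for the simulated outcomes, and put $\Delta^*=\hat H^{-1}U^*$. This is a parametric form of the estimating function bootstrap of Hu and Kalbfleisch (2000).

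\begin{theorem}\label{th3}
Assume C.1--C.5. The distance between the conditional law of $H^{1/2}\Delta^*$ given the data and the law of $H^{1/2}(\hat\beta-\beta_0)$ tends to zero in probability. If $\hat c_\alpha$ is the conditional $(1-\alpha)$-quantile of $|\hat H^{1/2}\Delta^*|$, then for every $\eta>0$,
\[
\liminf_{m\to\infty}\pr\bigl\{|\hat H^{1/2}(\hat\beta-\beta_0)|\le\hat c_\alpha+\eta\bigr\}\ge1-\alpha .
\]
\end{theorem}

\subsection{Discussion of the theorems}

Zhang and Chan's conclusion is the case $n=O(1)$. Suppose their sampling assumptions hold, and condition on the covariates. Almost surely, C.1 holds for large $m$ and $h=O(1/m)$. Condition C.2 then asks only for an analytic parametrization of $R_i$, and all of theirs are polynomial. Condition C.3 expresses that $\rho$ is identifiable and has nonsingular information, which their proof also uses. Theorem \ref{th1} and the law of large numbers give their limit distribution. The algorithm takes the place of their assumption of a unique root.

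For large clusters the normalization by $H^{1/2}$ is essential. The eigenvalues of $H$ can range from order $m$, as for a cluster-level covariate under exchangeable correlation, to order $mn$. By the Gauss--Markov theorem, $H^{-1}$ is the smallest sandwich covariance among estimating equations that are linear in the $S_i$. Theorem \ref{th1}(b) says that $\hat\beta$ is equivalent, in every direction, to the linear statistic that attains this bound with known weights.

The critical exponent can be well above $\pi/2$. Formula \eqref{gamma} gives $\gamma^*\approx1.84$ for $\rho_0=0.5$ and probabilities in $[0.1,0.9]$. It gives $\gamma^*\approx3.02$ for $\rho_0=0.25$ and probabilities in $[0.4,0.6]$. Above the threshold, part of the variance of the optimal score can come from values of the shared frailty that are too rare to occur among $m$ clusters.

\section{Two-level and three-level clustered data}

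\subsection{Correlation structures}

We verify C.2, C.3 and C.5 for three standard structures, assuming $n_i\ge2$. Let $J$ be the matrix of ones. In the first two cases $\mathcal R$ is a compact subinterval of $(0,1)$.

\emph{Exchangeable.} Here $R_i(\rho)=\rho J+(1-\rho)I$. Condition C.2 follows from $J+I\preceq(R_i+I)/\rho_0$. Condition C.3 holds with $\omega_{ijk}=n_i^{-2}$, and with constant weights if the cluster sizes are of the same order. Condition C.5 holds because $C_i(\rho)$ is a combination of $J$ and $I$ with smooth positive coefficients.

\emph{Autoregressive.} Here $C_{ijk}(\rho)=\rho^{|j-k|/2}$. The matrices $R_i(\rho)$ and $C_i(\rho)$ and their derivatives have bounded absolute row sums near $\mathcal R$, and the eigenvalues of $C_i$ are bounded away from zero. This gives C.2 and C.5, and also C.3 with $\omega_{ijk}=1/n_i$. Since $\|C_i\|$ is bounded, \eqref{AN} holds under C.1 and C.4.

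\emph{Three levels.} Let $J'$ indicate the pairs of observations made on the same individual, and let
\[
R_i(\rho)=\rho_2J+\rho_3J'+(1-\rho_2-\rho_3)I,
\]
with all three coefficients positive. The span of $J$, $J'$ and $I$ is closed under entrywise products, and the entrywise square root $C_i(\rho)$ has smooth positive coefficients in it. So C.2 and C.5 follow as in the exchangeable case. If each cluster has pairs both within and between individuals, C.3 holds when a pair is weighted by the reciprocal of the number of pairs of its kind in its cluster.

\subsection{Leverage}

Suppose that the clusters fall into a bounded number of design types, each used by a fraction of the clusters that is bounded away from zero. Then $h=O(1/m)$ directly from the definition, whatever the cluster sizes. Random covariates cost at most a logarithm.

\begin{proposition}\label{prop1}
Let the correlation be exchangeable, let $n/\min_in_i$ be bounded, and let $L=o(m)$. Suppose that the $x_{ij}$ are independent copies of a bounded random vector $x$ with $\E(xx^T)$ nonsingular. Then $\pr(h\le Km^{-1}\log m)\to1$ for some constant $K$.
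\end{proposition}

For such covariates, and with Zhang and Chan's constant pair weights, Theorem \ref{th1} and Theorem \ref{th3} therefore apply when $(\log n)^4\log m=o(m)$. The normal approximation \eqref{AN} holds when $n=O(m^{\pi/2})$, since the gap $\gamma^*-\pi/2$ absorbs the logarithm. These statements hold conditionally on the covariates, on sets of designs whose probability tends to one.

\section{Concluding remarks}

Estimating the optimal weights in the Zhang--Chan model has no first-order cost, even for clusters whose size grows faster than any power of their number. The normal approximation has a narrower range, and under exchangeable correlation we have found its exact exponent.

We have assumed a correctly specified model, so Zhang and Chan's second theorem, on misspecification, is not extended here. We do not claim that the power $4$ in C.4 is the best possible. Theorem \ref{th2} leaves open the case $\gamma=\gamma^*$. Its second part concerns the least favourable designs, and a particular design may tolerate larger clusters.

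\section*{Appendix}

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. Products and functions of vectors are taken entrywise. For a complex matrix $M$ and a positive semidefinite matrix $P$, write
\[
M\ll P\quad\text{if}\quad\begin{pmatrix}P&M\\M^*&P\end{pmatrix}\succeq0 .
\]
Such relations can be added. By the Schur product theorem they can also be multiplied entrywise. If $P$ is nonsingular, $M\ll\epsilon P$ means $\|P^{-1/2}MP^{-1/2}\|\le\epsilon$.

\subsection*{Conditions}

The constant $K_0$ does not depend on $i$ or $m$.

\medskip\noindent C.1 The clusters are independent and follow \eqref{model} at a fixed $\theta_0$. Also $|x_{ij}|\le K_0$ and $m^{-1}\sum_in_i^{-1}X_i^TX_i\succeq I/K_0$.

\medskip\noindent C.2 We have $R_i\circ R_i\preceq K_0(R_i+I)$. The map $R_i(\rho)$ extends holomorphically to the complex ball $|\rho-\rho_0|<1/K_0$, and there $R_i(\rho)-R_i\ll K_0|\rho-\rho_0|(R_i+I)$.

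\medskip\noindent C.3 The set $\mathcal R$ is compact and convex, with $\rho_0$ in its interior. The partial derivatives of $R_{ijk}(\rho)$ of orders one to three are continuous on $\mathcal R$ and bounded there by numbers $b_{ijk}\le K_0$. Moreover $\sum_{j<k}\omega_{ijk}b_{ijk}\le K_0$ for each $i$, and
\[
m^{-1}\sum_i\sum_{j<k}\omega_{ijk}\{R_{ijk}(\rho)-R_{ijk}\}^2\ge|\rho-\rho_0|^2/K_0\qquad(\rho\in\mathcal R).
\]

\noindent C.4 $hL^4\to0$.

\medskip\noindent C.5 (For Theorem \ref{th3} only.) $C_i(\rho)\succeq(1-K_0|\rho-\rho_0|)\,C_i$ for $\rho\in\mathcal R$.

\medskip
Below, $K$ and $c$ are positive constants that may change from line to line and do not depend on $i$, $m$, $n$ or $\tau$. By C.1 the $q_{ij}$ lie in a compact subset of $(0,1)$. Hence \eqref{series} and C.1 give
\begin{equation}\label{basic}
cI\preceq V_i\preceq n_iI,\qquad H_\tau\succeq cmI\quad(\tau\in\mathcal T),\qquad H_1\preceq KmI .
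\end{equation}
Since $h\ge1/m$, we also have $Lm^{-1/2}\le\delta$.

\subsection*{Stability of the weights}

Fix a cluster and $\tau\in\mathcal T$, put $\Sigma=V_i+\tau n_iI$, and drop the index $i$. For a complex vector $u$, let $p^u$, $q^u$ and $A^u$ be the values of $p$, $q$ and $A$ at the linear predictor $X\beta_0+u$. Call $u$ \emph{$\epsilon$-small} if
\[
|\Sigma^{-1/2}Au|+\|u\|_\infty\le\epsilon L^{-3/2}.
\]
The following lemma is the main step towards Theorem \ref{th1}. It bounds the relative change in the covariance by the standardized change in the mean, with only a logarithmic loss.

\begin{lemma}\label{lem1}
There is $\epsilon_0>0$ such that the following holds for $\epsilon\le\epsilon_0$. Let $u$ and $\tilde u$ be $\epsilon$-small, and let $R'-R\ll\epsilon L^{-1}(R+I)$.

\noindent (a) $\|\Sigma^{-1/2}A^uA^{-1}\Sigma^{1/2}-I\|\le K\epsilon$.

\noindent (b) If a matrix $V'$ has the off-diagonal entries $V'_{jk}=A^u_{jj}A^{\tilde u}_{kk}R'_{jk}/(1-R'_{jk}q^u_jq^{\tilde u}_k)$, then
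\[
V'-V\ll K\bigl(\epsilon+\max_j|V'_{jj}-V_{jj}|\bigr)\Sigma .
\]
\end{lemma}

\begin{proof}
Put $N=A^{-1}\Sigma A^{-1}$. By \eqref{series}, $N=\Gamma+\Pi$, where $\Gamma\succeq I$ is diagonal, $\Pi=\sum_{r\ge0}\Pi_r$ and $\Pi_r=Q^rR^{\circ(r+1)}Q^r$. Let $\Pi_r^+=\Pi_r+Q^{2r}$.

\emph{A weighted bound for the series.} Let $\bar q<1$ bound all the $q_{ij}$. Choose $L_1=KL\ge1$ so that $e^{1/L_1}\bar q\le1$ and $n\bar q^{L_1}\le1$. Since $\|\Pi_r\|\le\mathrm{tr}\,\Pi_r\le n\bar q^{2r}$,
\[
\sum_re^{r/L_1}\Pi_r^+\preceq e\,\Pi+\sum_{r>L_1}n\bar q^{\,r}I+\sum_r\bar q^{\,r}I\preceq KN .
\]
Using $x^k/k!\le e^x$ for $x\ge0$, we get, with $K$ independent of $k$,
\begin{equation}\label{weighted}
\sum_r\frac{(r+1)^k}{k!}\,\Pi_r^+\preceq KL_1^kN\qquad(k=0,1,\ldots).
\end{equation}

\emph{Products of vectors.} Let $\|y\|_N^2=y^*N^{-1}y=|\Sigma^{-1/2}Ay|^2$. Thus $\|y\|_N^2\le s$ if and only if $yy^*\preceq sN$. Define
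\[
\mu(f)=\sup_{y\ne0}\frac{\|fy\|_N}{\|y\|_N}=\|N^{-1/2}\diag(f)N^{1/2}\|=\|\Sigma^{-1/2}\diag(f)\Sigma^{1/2}\| .
\]
This is a submultiplicative norm, and $\mu(f)\ge\|f\|_\infty$. We claim that
\begin{equation}\label{mult}
\mu(u)+\mu(qu)\le K\bigl(L^{1/2}\|u\|_N+\|u\|_\infty\bigr)\le K\epsilon/L .
\end{equation}
The argument uses products of kernels in the manner of Aronszajn (1950). Split any vector as $y=y_1+y_2$, where $y_1=\Pi N^{-1}y$ and $y_2=\Gamma N^{-1}y$. By the Cauchy--Schwarz inequality and $\Pi_{jj}\le K$,
\[
y_1y_1^*\preceq\|y\|_N^2\,\Pi,\qquad\|y_1\|_\infty\le K\|y\|_N,\qquad|\Gamma^{-1/2}y_2|\le\|y\|_N .
\]
Now write $uy=u_1y_1+u_2y_1+uy_2$. Since $N\succeq\Gamma$, the last two terms have norms at most $K\|u\|_N\|y\|_N$ and $\|u\|_\infty\|y\|_N$. These bounds persist after multiplication by $q$. For the first term,
\[
(u_1y_1)(u_1y_1)^*\preceq\|u\|_N^2\|y\|_N^2\;\Pi\circ\Pi .
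\]
Condition C.2 gives $R^{\circ(r+2)}\preceq K_0(R^{\circ(r+1)}+I)$. Therefore
\[
\Pi\circ\Pi=\sum_r(r+1)Q^rR^{\circ(r+2)}Q^r\preceq K_0\sum_r(r+1)\Pi_r^+,\qquad
Q(\Pi\circ\Pi)Q=\sum_r(r+1)\Pi_{r+1}.
\]
Both matrices are at most $KLN$ by \eqref{weighted}. This proves \eqref{mult}.

\emph{Part (a).} Put $v=q(1-e^{-u})=(qu)\sum_{k\ge0}(-u)^k/(k+1)!$, and let $g=-\log(1-v)$ and $f=g-u$. Then $p^u=pe^g$ and $q^u=qe^f$. Estimating the power series by \eqref{mult} gives $\mu(f)+\mu(g)\le K\epsilon/L$ when $\epsilon_0$ is small. Hence $\mu(e^{f+g}-1)\le K\epsilon$, which is (a).

\emph{Part (b).} Define $\tilde f$ and $\tilde g$ from $\tilde u$ in the same way. Off the diagonal, $A^{-1}V'A^{-1}$ agrees with $\Pi'=\diag(e^g)\,F\,\diag(e^{\tilde g})$, where
\[
F_{jj'}=\sum_{r\ge0}(q_jq_{j'})^r(R'_{jj'})^{r+1}e^{(r+1)(f_j+\tilde f_{j'})}=\sum_{k,l\ge0}F^{(k,l)}_{jj'}\,(f_j+\tilde f_{j'})^k,
\]
\[
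F^{(k,l)}=\sum_{r\ge0,\ r+1\ge l}\frac{(r+1)^k}{k!}\binom{r+1}{l}\,Q^r\bigl\{R^{\circ(r+1-l)}\circ(R'-R)^{\circ l}\bigr\}Q^r .
\]
These series converge absolutely for small $\epsilon_0$. We have $(R+I)^{\circ l}=R^{\circ l}+(2^l-1)I$, so the matrix in braces is $\ll(2\epsilon/L)^l(R^{\circ(r+1)}+I)$. By \eqref{weighted} and $(k+l)!\le2^{k+l}k!\,l!$,
\[
F^{(k,l)}\ll K(2\epsilon/L)^l(2L_1)^{k+l}N .
\]
Multiplying the entries of a matrix $M$ by $f_j+\tilde f_{j'}$ gives $\diag(f)M+M\diag(\tilde f)$. This multiplies $\|N^{-1/2}MN^{-1/2}\|$ by at most $\mu(f)+\mu(\tilde f)\le K\epsilon/L$. So the $(k,l)$ term of $F$ is $\ll K(K\epsilon)^{k+l}N$. The $(0,0)$ term is $\Pi$. Summing the others gives $F-\Pi\ll K\epsilon N$, and the bounds on $\mu(g)$ and $\mu(\tilde g)$ then give $\Pi'-\Pi\ll K\epsilon N$.

Finally, $A^{-1}(V'-V)A^{-1}-(\Pi'-\Pi)$ is diagonal. The scalar formula for $\Pi'_{jj}$ shows that $|\Pi'_{jj}-\Pi_{jj}|\le K\epsilon$. Since $N\succeq I$, part (b) follows.
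\end{proof}

\subsection*{Proof of Theorem \ref{th1}}

At level $\tau$ we use the coordinate $t=H_\tau^{1/2}(\beta-\beta_0)$, and put
\[
\epsilon=\epsilon(\theta)=\delta|t|+L|\rho-\rho_0| .
\]
In this coordinate a scoring step is the map $\Phi_\tau(t,\rho)=t+H_\tau^{1/2}H_\tau(\theta)^{-1}U_\tau(\theta)$.

\begin{lemma}\label{lem2}
There are $\epsilon_1>0$ and random variables $M_\tau$ with $\E M_\tau^2\le K$ such that, whenever $\epsilon\le\epsilon_1$, we have $\|H_\tau^{-1/2}H_\tau(\theta)H_\tau^{-1/2}-I\|\le K\epsilon$ and
\[
|\Phi_\tau|\le M_\tau+K\epsilon|t|,\qquad
\|\partial_t\Phi_\tau\|\le K(\delta M_\tau+\epsilon),\qquad
\|\partial_\rho\Phi_\tau\|\le KL(M_\tau+|t|).
\]
\end{lemma}

\begin{proof}
Let $\theta$ be complex, with $\epsilon<4\epsilon_1$ for a small constant $\epsilon_1$. Transposes are not conjugated, so the functions of $\theta$ in the lemma are holomorphic. Put $\bar D_i=\Sigma_i^{-1/2}D_iH_\tau^{-1/2}$. Then $\sum_i\bar D_i^T\bar D_i=I$ and $\|\bar D_i\|^2\le h$.

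The vector $u=X_i(\beta-\beta_0)$ satisfies $|\Sigma_i^{-1/2}A_iu|=|\bar D_it|\le h^{1/2}|t|$. By \eqref{basic}, it also satisfies $\|u\|_\infty\le Km^{-1/2}|t|\le Kh^{1/2}|t|$. So $u$ is $K\epsilon$-small. Lemma \ref{lem1}, condition C.2 and the identity $p^u-p=\int_0^1A^{su}u\,ds$ give
\begin{equation}\label{three}
\begin{gathered}
\Sigma_i^{-1/2}D_i(\beta)H_\tau^{-1/2}=\{I+O(\epsilon)\}\bar D_i,\qquad
\Sigma_i^{1/2}\Sigma_i(\theta)^{-1}\Sigma_i^{1/2}=I+O(\epsilon),\\
\Sigma_i^{-1/2}\{p_i(\beta)-p_i\}=\{I+O(\epsilon)\}\bar D_it .
\end{gathered}
\end{equation}
Each $O(\epsilon)$ is a nonrandom matrix of norm at most $K\epsilon$. The bound for $H_\tau(\theta)$ follows, and
\[
H_\tau^{-1/2}U_\tau(\theta)=\sum_i\bar D_i^T\{I+O(\epsilon)\}\Sigma_i^{-1/2}S_i-\{I+O(\epsilon)\}t .
\]
The vectors $\Sigma_i^{-1/2}S_i$ are independent and centred, with covariance at most $I$. Hence the holomorphic functions $\E\Phi_\tau$ and $\Psi_\tau=\Phi_\tau-\E\Phi_\tau$ satisfy
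\[
|\E\Phi_\tau|\le K\epsilon|t|,\qquad\E|\Psi_\tau|^2\le K\sum_i\mathrm{tr}(\bar D_i^T\bar D_i)\le K .
\]
Let $M_\tau=\sup_{\epsilon\le2\epsilon_1}|\Psi_\tau|$. In the variables $(\delta t,L(\rho-\rho_0))$ the domain $\{\epsilon<4\epsilon_1\}$ is fixed. By the mean value property, $M_\tau^2$ is at most a constant times the integral of $|\Psi_\tau|^2$ over that domain. So $\E M_\tau^2\le K$.

Cauchy's estimate now gives $\|\partial_t\Psi_\tau\|\le K\delta M_\tau$ and $\|\partial_\rho\Psi_\tau\|\le KLM_\tau$ for $\epsilon\le\epsilon_1$. Apply it to $\E\Phi_\tau$ on discs of radius $\epsilon/\delta$ in $t$ and of radius $\epsilon_1/L$ in $\rho$. This gives the remaining terms $K\epsilon$ and $KL|t|$.
\end{proof}

\begin{lemma}\label{lem3}
We have $B_\rho\succeq cI$, $\|B_\beta\|\le K$, $\E G=0$ and $\hat\rho(\beta_0)-\rho_0=O_p(m^{-1/2})$. With probability tending to one, for all $|\beta-\beta_0|\le c$, the maximizer $\hat\rho(\beta)$ is unique, is interior to $\mathcal R$, and has a derivative of norm at most $K$.
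\end{lemma}

\begin{proof}
Work on the compact set $\{|\beta-\beta_0|\le1\}\times\mathcal R$. By \eqref{pair}, the four cell probabilities of a pair are bounded away from zero for all $R_{ijk}\in[0,1]$. By C.3, $G(\theta)$ is therefore an average of $m$ independent functions that are uniformly bounded together with their first two derivatives. Chebyshev's inequality on a finite net shows that $G(\theta)$ and its first derivatives are within $o_p(1)$ of their means, uniformly in $\theta$.

The derivative of the pair probability in \eqref{pair} with respect to $R_{ijk}$ is at least $c$. So Pinsker's inequality and C.3 give
\[
\E\{\ell(\beta_0,\rho)-\ell(\theta_0)\}\le-c|\rho-\rho_0|^2 .
\]
Thus $\E G=0$ and $B_\rho\succeq cI$. With probability tending to one, $\partial G(\theta)/\partial\rho^T\preceq-cI$ on a fixed neighbourhood of $\theta_0$. Integrating $G(\theta)$ along segments gives, uniformly,
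\[
\ell(\beta,\rho)-\ell(\beta,\rho_0)\le-c|\rho-\rho_0|^2+K|\beta-\beta_0|+o_p(1).
\]
So for $\beta$ in a small fixed ball, every maximizer lies in the interior of the region of strong concavity. This gives uniqueness, and the implicit function theorem gives the bound on the derivative. Finally $|\hat\rho(\beta_0)-\rho_0|\le K|G|=O_p(m^{-1/2})$.
\end{proof}

\begin{proof}[Proof of parts (a) and (b)]
The criterion of Step 1, divided by $m$, is concave. Its gradient at $\beta_0$ is $O_p(m^{-1/2})$, and its Hessian is at most $-cI$ on $|\beta-\beta_0|\le1$. Hence $\tilde\beta-\beta_0=O_p(m^{-1/2})$. Lemma \ref{lem3} then gives $\tilde\rho-\rho_0=O_p(m^{-1/2})$.

The set $\mathcal T$ has $O(L)$ elements, so $\E(\delta\max_\tau M_\tau)^2\le KhL^4\to0$. Fix a small $\kappa>0$. With probability tending to one, the conclusion of Lemma \ref{lem3} holds and
\[
\delta\max_\tau M_\tau\le\kappa^2,\qquad
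\delta|H_1^{1/2}(\tilde\beta-\beta_0)|\le\kappa,\qquad
L|\tilde\rho-\rho_0|+L|\hat\rho(\beta_0)-\rho_0|\le\kappa .
\]
We work on this event.

Suppose that $\delta|t|\le\kappa$ on entering a level $\tau$ of Step 3, as is true for $\tau=1$. Then $\epsilon\le2\kappa$, and Lemma \ref{lem2} gives $\delta|\Phi_\tau|\le K\kappa^2$. The next level $\tau'$ satisfies $H_{\tau'}\preceq KH_\tau$. This is clear for $\tau'=\tau/2$, and for $\tau'=0$ it follows from $\tau n_i\le1$ and \eqref{basic}. So if $\kappa$ is small enough, $\delta|t|\le\kappa$ again in the coordinate of level $\tau'$. By induction, Step 4 starts in the ball $\{\delta|t|\le\kappa\}$ at level $0$.

On this ball $|\beta-\beta_0|\le K\kappa$, so Lemma \ref{lem3} applies. It gives $L\|\partial_t\hat\rho(\beta)\|\le KLm^{-1/2}\le K\delta$, and hence $\epsilon\{\beta,\hat\rho(\beta)\}\le K\kappa$. By Lemma \ref{lem2}, the map $t\mapsto\Phi_0\{t,\hat\rho(\beta)\}$ is bounded by $K\kappa^2/\delta$ and its derivative is bounded by $K\kappa$. For small $\kappa$ it is a contraction of the ball into itself. Step 4 therefore converges to its fixed point $\hat t$, and $\hat\theta$ solves \eqref{EE1} and \eqref{EE2}.

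From $|\hat t|\le M_0+K\kappa|\hat t|$ we get $\hat t=O_p(1)$. Thus $\hat\theta-\theta_0=O_p(m^{-1/2})$ and $\epsilon(\hat\theta)=O_p(\delta)$. This proves (a), and the assertion about $\hat H$ follows from Lemma \ref{lem2}. The derivative bounds in that lemma give
\[
\hat t=\Phi_0(\hat t,\hat\rho)=\Phi_0(0,\rho_0)+O_p(\delta)=Z+O_p(\delta).
\]
By Taylor's formula, $0=G(\hat\theta)=G-B_\rho(\hat\rho-\rho_0)-B_\beta(\hat\beta-\beta_0)+O_p(m^{-1})$. Since $m^{1/2}H^{-1/2}$ is bounded, the expansion of $\hat\rho$ follows.
\end{proof}

\begin{proof}[Proof of part (c)]
The vector $(Z,Z')$ is a sum of independent centred vectors, and the $i$th has length at most $K(|\xi_i|+m^{-1/2})$. So $\Omega_m$ is bounded. If the $\xi_i$ satisfy Lindeberg's condition, the central limit theorem applies along every subsequence on which $\Omega_m$ converges, and \eqref{AN} follows from (b). Conversely, \eqref{AN} implies that $Z$ converges in law to $N(0,I)$. Since $\max_i\E|\xi_i|^2\le dh\to0$, Feller's converse gives Lindeberg's condition for each coordinate, and hence for the vector.

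Each coordinate of $\xi_i$ has the form $\alpha_iw_i^TS_i$, where $w_i^TV_iw_i=1$, $\sum_i\alpha_i^2=1$ and $\alpha_i^2\le h$. Lindeberg's condition therefore holds if, for every $\eta>0$,
\begin{equation}\label{UI}
\max_i\ \sup_{w^TV_iw=1}\E\bigl\{(w^TS_i)^2\,1(|w^TS_i|>\eta h^{-1/2})\bigr\}\to0 .
\end{equation}
Such a $w$ has $|w|\le K$, by \eqref{basic}. Write $w^TS_i=F+\zeta$, where $F=\E(w^TS_i\mid W_i)$. Conditional independence gives $\E\zeta^4\le3|w|^4$. As a function of a standard Gaussian vector that generates $W_i$, the variable $F$ satisfies $|\nabla F|^2\le K\|C_i\|$. The Gaussian Poincar\'e inequality $\mathrm{var}(f)\le\E|\nabla f|^2$, applied to $f=F^2$, gives $\E F^4\le K\|C_i\|$. So the left side of \eqref{UI} is at most $K\eta^{-2}h\max_i\|C_i\|$.
\end{proof}

\subsection*{Proof of Theorem \ref{th2}}

Under exchangeable correlation, $W_{ij}=\rho_0^{1/4}W_{i0}+(1-\sqrt{\rho_0})^{1/2}W'_{ij}$ with independent standard complex Gaussian variables on the right. The variable $T_i=|W_{i0}|^2$ is standard exponential. Given $W_{i0}$ the outcomes are independent, and integrating out $W'_{ij}$ gives
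\begin{equation}\label{shared}
\pr(Y_{ij}=1\mid W_{i0})=p_{ij}\,(\sigma_{ij}+\tfrac12)\,e^{-(\sigma_{ij}-1/2)T_i},\qquad\sigma_{ij}=\sigma(q_{ij})\in[a,b].
\end{equation}
We must therefore find how far out an exponential sum with coefficients of limited size can carry its $L^2$ mass.

We use two classical facts; see Borwein and Erd\'elyi (1995, Chapters 3 and 4), with the substitution $x=e^{-t}$. For distinct $z_0,\ldots,z_k>0$, let $\mathcal E$ be the span of the functions $e^{-z_jt}$ in $L^2(0,\infty)$, and let $\mathcal B(z)=\prod_{j=0}^k(z_j-z)/(z_j+z)$.

\medskip\noindent F.1 (M\"untz--Sz\'asz formula.) For $\sigma>0$, the distance from $e^{-\sigma t}$ to $\mathcal E$ is $(2\sigma)^{-1/2}|\mathcal B(\sigma)|$.

\smallskip\noindent F.2 (Takenaka--Malmquist basis.) The space $\mathcal E$ has an orthonormal basis $\phi_0,\ldots,\phi_k$ with Laplace transforms
\[
\hat\phi_j(z)=\frac{\sqrt{2z_j}}{z+z_j}\prod_{l<j}\frac{z_l-z}{z_l+z}.
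\]

We distribute the $z_j$ according to the measure
\[
\nu(ds)=\frac{ab\,ds}{\pi\sqrt{(s^2-a^2)(b^2-s^2)}}\qquad(a<s<b).
\]
This is the classical distribution of nodes in Zolotarev's problem for two intervals; see Beckermann and Townsend (2017), and Koyama (2023) for related approximations by exponential sums. Given a large $\lambda$, take $a=z_1<\cdots<z_k\le b$ with $\nu[z_j,z_{j+1}]=1/\lambda$ and $\nu[z_k,b]<1/\lambda$. Put $z_0=1/2$. As $\lambda\to\infty$, we have $k=O(\lambda)$ and $z_k\to b$, and the measure with mass $1/\lambda$ at each $z_j$ converges weakly to $\nu$.

\begin{lemma}\label{lem4}
As $\lambda\to\infty$:

\noindent (a) $\sup_{[a,b]}|\mathcal B|\le\exp\{-\gamma^*\lambda/2+o(\lambda)\}$;

\noindent (b) $\prod_{l\ne j}|(z_l+z_j)/(z_l-z_j)|\le K\exp(\gamma^*\lambda/2)$ for $1\le j\le k$;

\noindent (c) for fixed $y\in(0,1/2)$, $\lambda^{-1}\log\mathcal B(-y)\to P(y)$, where $P(y)/y\to1$ as $y\to0$.
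\end{lemma}

\begin{proof}
Let $P(z)=\int\log\{(s+z)/(s-z)\}\,\nu(ds)$, on the plane cut along the real rays $|z|\ge a$. In the variable $s^2$, the Stieltjes transform of the arcsine law gives
\begin{equation}\label{stieltjes}
P'(z)=\int\frac{2s}{s^2-z^2}\,\nu(ds)=\frac{ab}{\sqrt{(a^2-z^2)(b^2-z^2)}} .
\end{equation}
Thus $P(0)=0$ and $P'(0)=1$, and (c) follows from weak convergence. Integrating \eqref{stieltjes} from $0$ to $a$ gives $P(a)=\gamma^*/2$. On $(a,b)$ the boundary values of $P'$ are integrable and purely imaginary, so the real part of $P$ is constant there. Put $g(x,s)=\log|(s+x)/(s-x)|\ge0$. Passing to the boundary by monotone convergence, we obtain
\[
\int g(x,s)\,\nu(ds)=\gamma^*/2\qquad(a\le x\le b).
\]

The nodes cut $[a,b]$ into cells, and $g(x,s)$ decreases as $s$ moves away from $x$. For (b), bound $g(z_j,z_l)$ from above by $\lambda$ times the integral of $g(z_j,\cdot)$ over the cell that adjoins $z_l$ on the side facing $z_j$. These cells are distinct, so the sum over $l\ge1$, $l\ne j$, is at most $\gamma^*\lambda/2$. The factor with $l=0$ is bounded.

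For (a), bound $g(x,z_l)$ from below by using the adjoining cell on the side away from $x$. This covers every cell except one that contains $x$. The density of $\nu$ is in $L^{3/2}$, so $\int g(x,s)^2\nu(ds)\le K$ for all $x\in[a,b]$. The integral over the omitted cell is therefore $O(\lambda^{-1/2})$, which proves (a).
\end{proof}

\begin{proof}[Proof of Theorem \ref{th2}(a)]
We verify \eqref{UI}. We may assume $\gamma>0$. Choose $\gamma/\gamma^*<\kappa<\kappa'<1$, and put $\lambda=\kappa\log(1/h)$ and $t_1=\kappa'\log(1/h)$. Fix a cluster, drop its index, and let $w^TVw=1$. All the bounds below are uniform in the cluster and in $w$.

By \eqref{shared}, $w^TS=e^{T/2}f(T)+\zeta$, where the first term is $\E(w^TS\mid W_0)$ and
\[
f(t)=\sum_jw_jp_j\bigl\{(\sigma_j+\tfrac12)e^{-\sigma_jt}-e^{-t/2}\bigr\}.
\]
We have $\E\zeta^4\le K$, $\|f\|_2\le1$ and $\sum_j|w_j|\le Kn^{1/2}$. Let $f_1$ be the orthogonal projection of $f$ on $\mathcal E$. Since $e^{-t/2}\in\mathcal E$ and $\kappa\gamma^*>\gamma$, F.1 and Lemma \ref{lem4}(a) give
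\begin{equation}\label{proj}
\|f-f_1\|_2\le Kn^{1/2}\exp\{-\gamma^*\lambda/2+o(\lambda)\}\to0 .
\end{equation}

The rational function $\hat f_1/\mathcal B$ vanishes at infinity and has all its poles in the right half-plane. So its $L^2$ norm on the line $\mathrm{Re}\,z=-y$ is at most its $L^2$ norm on the imaginary axis, where $|\mathcal B|=1$. For $0<y<1/2$ we have $|\mathcal B|\le\mathcal B(-y)$ on that line. Plancherel's theorem gives $\|e^{yt}f_1\|_2\le\mathcal B(-y)$. Choose $y$ so small that $\kappa P(y)<\kappa'y$. By Lemma \ref{lem4}(c),
\begin{equation}\label{tail}
\int_{t_1}^\infty f_1^2\,dt\le e^{-2yt_1}\mathcal B(-y)^2\to0 .
\end{equation}

By F.2, $\phi_j(0)^2=2z_j$. So every $\phi\in\mathcal E$ satisfies $\phi(0)^2\le K\lambda\|\phi\|_2^2$. The space $\mathcal E$ contains the left translates of $f_1$, and hence $\sup|f_1|\le K\lambda^{1/2}$. It follows that
\[
\chi=e^{T/2}f_1(T)\,1(T\le t_1)+\zeta\,1(|\zeta|\le h^{-1/4})
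\]
satisfies $|\chi|\le K\lambda^{1/2}h^{-\kappa'/2}+h^{-1/4}=o(h^{-1/2})$. By \eqref{proj}, \eqref{tail} and $\E\zeta^4\le K$, we have $\E(w^TS-\chi)^2\to0$. For large $m$, on the event in \eqref{UI}, $|w^TS|\le2|w^TS-\chi|$. This proves \eqref{UI}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th2}(b)]
Choose $1<\kappa'<\kappa<\gamma/\gamma^*$, and put $\lambda=\kappa\log m$ and $t_1=\kappa'\log m$. We build a cluster whose score is close to $e^{T/2}\phi_k(T)$, where $\phi_k$ is the last basis function in F.2.

First we show that
\begin{equation}\label{mass}
\liminf_{m\to\infty}\int_{t_1}^\infty\phi_k^2\,dt>0 .
\end{equation}
For real $y$, Parseval's formula gives
\[
\int_0^\infty e^{\ii yt/\lambda}\phi_k(t)^2\,dt=\frac1{2\pi}\int_{\mathbb R}\hat\phi_k(\ii v-\ii y/\lambda)\,\overline{\hat\phi_k(\ii v)}\,dv .
\]
We have $(z_l-\ii v)/(z_l+\ii v)=\exp\{-2\ii\arctan(v/z_l)\}$. By weak convergence of the nodes and dominated convergence, the right side tends to
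\[
\int_{\mathbb R}e^{\ii y\psi(v)}\frac{b\,dv}{\pi(b^2+v^2)},\qquad\psi(v)=\int\frac{2s}{s^2+v^2}\,\nu(ds).
\]
So under the density $\phi_k^2$, the variable $t/\lambda$ converges in law to $\psi$ evaluated at a Cauchy variable. The function $\psi$ is continuous, and $\psi(0)=1>\kappa'/\kappa$ by \eqref{stieltjes}. This proves \eqref{mass}.

Write $\phi_k(t)=\sum_{j=0}^k\alpha_je^{-z_jt}$. The $\alpha_j$ are the residues of $\hat\phi_k$, so Lemma \ref{lem4}(b) gives $|\alpha_j|\le Km^{\kappa\gamma^*/2}$ for $j\ge1$. The variable $e^{T/2}\phi_k(T)$ has second moment $1$ and mean $\hat\phi_k(1/2)=0$.

Form a cluster of size $n=kn_0$, with $k$ groups of $n_0=\lfloor m^\gamma/k\rfloor$ observations each. In group $j$ choose $q_j\in[q_-,q_+]$ with $\sigma(q_j)=z_j$, and let every entry of $w$ equal $\alpha_j/\{n_0p_j(z_j+\frac12)\}$. By \eqref{shared}, $\E(w^TS\mid W_0)$ and $e^{T/2}\phi_k(T)$ differ by a constant. Both have mean zero, so they are equal. Also $|w|^2\le Kk^2m^{\kappa\gamma^*-\gamma}\to0$, so $\E\{w^TS-e^{T/2}\phi_k(T)\}^2\to0$. With \eqref{mass}, this gives
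\begin{equation}\label{rare}
w^TVw\to1,\qquad\liminf_{m\to\infty}\E\{(w^TS)^2\,1(T>t_1)\}>0 .
\end{equation}

Take $\beta_0=(0,1,0)^T$. Give this cluster the design matrix with columns $\mathbf 1$, $\log(p/q)$ and $A^{-1}Vw$. The third column has bounded entries, because $(Vw)_j^2\le V_{jj}\,w^TVw$. The third coordinate of its score $D^TV^{-1}S$ is exactly $w^TS$.

Use this design for a quarter of the clusters, up to rounding. Divide the rest equally among three designs of size $n$ whose covariate vector is constant within the cluster. For these vectors take $(1,\eta_-,0)$, $(1,\eta_+,0)$ and $(1,\eta_-,1)$, where $\eta_\pm=\log\{(1-q_\pm)/q_\pm\}$. They are linearly independent, so C.1 holds. By Section 4, $h=O(1/m)$ and C.2--C.4 hold with constant pair weights. In a cluster with constant covariates $V_i\succeq cJ$, so $\mathbf 1^TV_i^{-1}\mathbf 1\le K$. Hence the third diagonal entry of $H$ satisfies $H_{33}\le Km$.

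Let $\xi_i''=\xi_i1(T_i>t_1)$ and $\xi_i'=\xi_i-\xi_i''$. In clusters of the first type $|\xi_i|^2\ge(w^TS_i)^2/H_{33}$. So \eqref{rare} gives $\sum_i\E|\xi_i''|^2\ge c$ for large $m$. On the other hand $m\,\pr(T>t_1)=m^{1-\kappa'}\to0$. Therefore $Z=\sum_i\xi_i'$ with probability tending to one, and
\[
\Bigl|\sum_i\E\xi_i'\Bigr|^2=\Bigl|\sum_i\E\xi_i''\Bigr|^2\le3m^{1-\kappa'}\to0
\]
by the Cauchy--Schwarz inequality. It follows that $\E|\sum_i\xi_i'|^2\le3-c+o(1)$. By Fatou's lemma, every limit law of $|Z|^2$ has mean at most $3-c$. By Theorem \ref{th1}(b), both the Wald statistic and $|H^{1/2}(\hat\beta-\beta_0)|^2$ equal $|Z|^2+o_p(1)$.
\end{proof}

\subsection*{Proof of Theorem \ref{th3}}

Take $\tau=0$. We know that $\epsilon(\hat\theta)=o_p(1)$. Consider any nonrandom real sequence $\theta$ with $\epsilon(\theta)\to0$, and let $U'$ be the value of $U(\theta)$ for outcomes $Y'$ generated at $\theta$. By Theorem \ref{th1}(b), the first assertion follows if we can couple $Y'$ and $Y$ so that $H^{1/2}H(\theta)^{-1}U'-Z\to0$ in mean square.

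Put $s=K_0|\rho-\rho_0|=o(1/L)$. By C.5 we may take $W_i'=(1-s)^{1/2}W_i+W_i''$, where $W_i''$ is an independent complex Gaussian vector with covariance $C_i(\rho)-(1-s)C_i$. Generate $Y_{ij}'$ and $Y_{ij}$ from their conditional probabilities with one uniform variable, independently for different $(i,j)$. Then
\[
\pr(Y_{ij}'\ne Y_{ij})\le K(s^{1/2}+|\beta-\beta_0|)\to0 .
\]
So the diagonal entries of $V_i'=\cov(Y_i',Y_i)$ differ from those of $V_i$ by $o(1)$, uniformly. For $j\ne k$, the squared correlation of $W_{ij}'$ and $W_{ik}$ is $(1-s)R_{ijk}$. By \eqref{pair}, $V_i'$ has the form in Lemma \ref{lem1}(b), with $u=X_i(\beta-\beta_0)$, $\tilde u=0$ and $R'=(1-s)R_i$. That lemma gives $V_i'-V_i\ll o(1)V_i$, and also $V_i(\theta)-V_i\ll o(1)V_i$. Hence, uniformly in $i$,
\[
\cov(Y_i'-Y_i)=V_i(\theta)+V_i-V_i'-V_i'^{\,T}\preceq o(1)V_i .
\]
By \eqref{three}, $H^{-1/2}U'=\sum_i\bar D_i^T\{I+o(1)\}V_i^{-1/2}(Y_i'-\E Y_i')$. Therefore
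\[
\E|H^{-1/2}U'-Z|^2=o(1)\sum_i\mathrm{tr}(\bar D_i^T\bar D_i)\to0 .
\]
Since $H^{1/2}H(\theta)^{-1}H^{1/2}\to I$, this is the required coupling.

Together with Theorem \ref{th1}(b), the first assertion shows that the L\'evy distance between the conditional law of $|\hat H^{1/2}\Delta^*|$ and the law of $|\hat H^{1/2}(\hat\beta-\beta_0)|$ is $o_p(1)$. For any small $\eta'\in(0,\eta)$, with probability tending to one, $\hat c_\alpha+\eta$ is therefore at least the $(1-\alpha-\eta')$-quantile of the latter law. Letting $\eta'\to0$ gives the coverage statement. \qed

\subsection*{Proof of Proposition \ref{prop1}}

Fix $\tau\in\mathcal T$ and put $s=1+\tau n\in[1,2n]$. Let $q(x)=1/(1+e^{x^T\beta_0})$ and $\varphi(x)=(\rho_0^{(r+1)/2}q(x)^r)_{r\ge0}$, which is bounded in $\ell^2$. Let $\bar N_i$ be $sI$ plus the Gram matrix of the vectors $\varphi(x_{ij})$. By \eqref{pair}, $A_i^{-1}(V_i+\tau n_iI)A_i^{-1}$ lies between $c\bar N_i$ and $K\bar N_i$. So $v^TH_{i\tau}v$ is within constant factors of
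\[
\mathcal Q_i(v)=v^TX_i^T\bar N_i^{-1}X_iv
=\min_{f\in\ell^2}\Bigl[\|f\|^2+s^{-1}\sum_j\{x_{ij}^Tv-\langle f,\varphi(x_{ij})\rangle\}^2\Bigr]
=\max_w\bigl(2w^TX_iv-w^T\bar N_iw\bigr).
\]
Define the quadratic form $\mathcal Q(v)$ by the same minimum, with the sum over $j$ replaced by $n$ times the expectation. Let $f$ be its minimizer, and put $e(x)=x^Tv-\langle f,\varphi(x)\rangle$. The normal equations give
\[
f=(n/s)\,\E\{e(x)\varphi(x)\},\qquad\mathcal Q(v)=(n/s)\,\E\{e(x)x^Tv\}.
\]
Also $c|v|^2\le\E(x^Tv)^2\le2\E e(x)^2+K\|f\|^2\le K\mathcal Q(v)$.

Let $\mathcal Q(v)=1$. Then $|e(x)|\le K$. Using this $f$ in the minimum gives $\mathcal Q_i(v)\le1+\sum_je(x_{ij})^2/s$. The summands are independent, nonnegative and bounded, and their means add up to at most one. Hence $\E\exp\{\mathcal Q_i(v)\}\le K$. Using $w_j=\kappa e(x_{ij})/s$ in the maximum gives
\[
\E\mathcal Q_i(v)\ge2\kappa n_i/n-K\kappa^2\ge c
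\]
for a small constant $\kappa$.

Represent the $\mathcal Q_i$ as matrices in a basis that is orthonormal for $\mathcal Q$. They are independent and positive semidefinite, their means are at least $cI$, and their diagonal entries have bounded exponential moments. By Chebyshev's and Markov's inequalities, outside an event of probability $K/m$ we have $\sum_i\mathcal Q_i\succeq cmI$ and $\max_i\|\mathcal Q_i\|\le K\log m$. A union bound over the $O(L)=o(m)$ values of $\tau$ completes the proof. \qed

\end{document}
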